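# Analog Network Coding in Layered Networks: Limits of Greedy Schemes with Look-Ahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unicast communication over a Gaussian network with $L$ layers of $n\ge2$ relays, each of which transmits a multiple of what it receives. Agnihotri, Jaggi and Chen proposed to choose these multiples greedily, one layer at a time, from the channel gains up to the next layer. We ask what fraction of the optimal analog network coding rate any scheme of this kind can guarantee, if it may look $k<L$ hops ahead, randomize, and compute without limit.

We show that the fraction is at most $n^{-q}$, where $q=\lfloor L/(k+1)\rfloor$, and that it is zero for deterministic schemes. If no relay layer can deliver more than $\Gamma$ times the noise power to the next layer, we give a scheme that guarantees $(n(1+\Gamma))^{-q}$. This is exactly optimal as $\Gamma\to0$ whenever a Hadamard matrix of order $n$ exists. For nonnegative gains and scaling factors, we guarantee $n^{-p}/(1+2p\ln n)$ at every SNR, where $p=\lceil L/k\rceil-1$. If a scheme may keep $K$ candidates, then for fixed $\Gamma$ and $\ln(eK)\le n/200$ the best fraction is $(n/\ln(eK))^{-\Theta(q)}$.

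## I. Introduction

In analog network coding (ANC), each relay retransmits a scaled copy of the noisy superposition that it hears [1]. The only design freedom is the choice of one scaling factor per relay. Transmitting at full power is nearly optimal in certain high-SNR regimes [2], and further regimes are treated in [3]. For a single relay layer the exact optimum is known [4].

For several layers, Agnihotri, Jaggi and Chen state that an optimal choice can be found layer by layer, by maximizing the product of $1+\mathrm{SNR}$ over the next layer [5, Lemma 2]. Their proof treats networks with equal gains between adjacent layers. In [6] they turn this rule into a greedy scheme, which forms one candidate for each node of the next layer, keeps the candidate with the largest product, and moves on. Supported by a numerical example, they report a constant gap from the cut-set bound at large source power.

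There are several natural ways to improve such a scheme: change the local objective, look further ahead, randomize, or keep more than one candidate. This paper bounds what all of them together can achieve. Consider $L$ layers of $n$ relays and look-ahead $k<L$, and put $q=\lfloor L/(k+1)\rfloor$. The scheme of [6] has $k=1$. We prove the following.

- No scheme that commits to one candidate guarantees more than a fraction $n^{-q}$ of the optimal ANC rate. No deterministic one guarantees a positive fraction (Theorem 3).
- If the power that a relay layer can deliver is at most $\Gamma$, a fraction $(n(1+\Gamma))^{-q}$ can be guaranteed. For Hadamard orders $n$, the best fraction tends to exactly $n^{-q}$ as $\Gamma\to0$ (Theorem 1).
- For fixed $\Gamma$, keeping $K$ candidates with $\ln(eK)\le n/200$ changes the best fraction to $(n/\ln(eK))^{-\Theta(q)}$ (Theorem 2). Thus even a list of subexponential size leaves a loss that is exponential in $q$.
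- With nonnegative gains and scaling factors, the exponent of $n$ lies between $\lfloor L/(k+1)\rfloor$ and $\lceil L/k\rceil-1$, with no assumption on the SNR. With arbitrary real gains and fixed $k$, the best fraction is $n^{-\Theta(L)}$ (Theorem 3).

The upper bounds come from missing information and use no complexity assumption. We do not claim that the schemes attaining the lower bounds run in polynomial time.

Limited local views have been studied for myopic coding [7] and for hop-by-hop and block-by-block selection of decode-and-forward relays [8]. Competitive analysis of look-ahead appears in other settings, such as [9]. To our knowledge, the worst-case value of look-ahead for ANC has not been determined before.

Our schemes use known tools: the Kiefer–Wolfowitz theorem [10], Barvinok's tensor-power approximation of convex bodies [11], and proportional fairness [12]. Lemma 4 adapts the information percolation argument of [13], [14]. The upper bounds average over random networks, following Yao [15].

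*Organization:* Section II gives the model and defines greedy schemes. Section III treats networks with bounded received power. Section IV gives bounds that do not depend on the channel gains. Section V applies the constructions to the claims in [5] and [6], and Section VI concludes.

## II. System Model

The source $s$ forms layer $0$ and the destination $t$ forms layer $L+1$. Each of the layers $1,\dots,L$ has $n\ge2$ relays; a narrower layer is padded with unconnected relays. We absorb the power limits and the noise variance into the real channel gains. The source then sends $x_0=x_s\sim\mathcal N(0,1)$, and

$$y_{l+1}=H_lx_l+z_{l+1}\quad(0\le l\le L),\qquad x_l=B_ly_l\quad(1\le l\le L).$$

Here $B_l=\operatorname{diag}(\beta_l)$, and all noises are independent $\mathcal N(0,1)$.

A prefix $(\beta_1,\dots,\beta_l)$ is *feasible* if each of its relays transmits with power at most $1$. Every relay hears unit noise, so feasible factors lie in $[-1,1]$ and the feasible sets are compact.

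For a node $v$, let $\rho_v=\mathrm{SNR}_v/(1+\mathrm{SNR}_v)$. This is the squared correlation of $x_s$ and $y_v$. The rate of a scaling vector $\beta$, in nats, is

$$I(\beta)=\tfrac12\ln(1+\mathrm{SNR}_t)=-\tfrac12\ln(1-\rho_t).$$

Write $I_{ANC}$, $\mathrm{SNR}_{opt}$ and $\rho_{opt}$ for the maxima over feasible $\beta$. We consider only networks with $I_{ANC}>0$. The rate is concave in $\mathrm{SNR}_t$ and convex in $\rho_t$, so

$$\frac{\mathrm{SNR}_t}{\mathrm{SNR}_{opt}}\le\frac{I(\beta)}{I_{ANC}}\le\frac{\rho_t}{\rho_{opt}}.\tag{1}$$

Squared correlations multiply along a scalar Gaussian Markov chain. In particular, if only the relays of one $s$–$t$ path $\pi$ transmit, at full power, then $\rho_t$ equals

$$\rho_\pi=\prod_{e\in\pi}\frac{h_e^2}{1+h_e^2}.\tag{2}$$

*Problem Formulation:* Fix $1\le k<L$ and $K\ge1$. A *$(k,K)$-scheme* works in steps $l=1,\dots,L$. At step $l$ it knows $H_0,\dots,H_{\min(l+k-1,L)}$. It outputs a list of at most $K$ feasible prefixes of length $l$, each extending a member of its previous list. Its rate $I$ is that of the best member of the last list.

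The scheme knows $n$ and $L$, and may use random coins and unlimited computation. The network is fixed before the coins are tossed. The expected rate is therefore also the rate of time sharing among the outcomes.

For a class $\mathcal C$ of networks, the best guarantee is

$$\alpha_{k,K}(\mathcal C)=\sup_{\text{schemes}}\ \inf_{\text{networks in }\mathcal C}\frac{\mathbb E I}{I_{ANC}},\qquad \alpha_k=\alpha_{k,1}.$$

The rules of [5] and [6] are deterministic $(1,1)$-schemes. We use three classes.

- $\mathcal C_{all}$ contains all networks.
- $\mathcal C_\Gamma$, for $\Gamma>0$, contains those with $\sum_j\big(\sum_i|H_l(j,i)|\big)^2\le\Gamma$ for $1\le l\le L$. The source hop is unrestricted.
- $\mathcal C_+$ contains those with nonnegative gains. In this class both the scheme and the optimum use nonnegative scaling factors.

We will often change the early layers of a solution and keep the rest. Write $x_l=a_lx_s+(\text{noise})$. Let $N_l$ be the covariance of the noise part, and let $Q_l=a_la_l^T+N_l$. Let $g_l$ be the vector of gains from $x_l$ to $y_t$; it does not depend on $\beta_1,\dots,\beta_l$. Primes refer to a second scaling vector $\beta'$.

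**Lemma 1.** *Let $\beta$ be feasible with $g_l^Ta_l\ne0$. Let $\beta'$ be feasible before layer $l$ and agree with $\beta$ after layer $l$. Put $\kappa=(g_l^Ta_l')^2/(g_l^Ta_l)^2$.*

*(a) If $u^TQ_l'u\le u^TQ_lu$ for all $u$, then $\beta'$ is feasible and $\rho_t'\ge\kappa\rho_t$.*

*(b) If also $u^TN_l'u\le u^TN_lu$ for all $u$, then $\mathrm{SNR}_t'\ge\kappa\,\mathrm{SNR}_t$.*

*In $\mathcal C_+$ it suffices to check nonnegative $u$.*

*Proof.* Each signal transmitted in layer $l$ or later, and $y_t$ itself, has the form $u^Tx_l+\zeta$, where $\zeta$ is a combination of the noises after layer $l$. Both $u$ and $\zeta$ are the same for $\beta$ and $\beta'$, and $u\ge0$ in $\mathcal C_+$. Under (a), none of these signals gains power. Under (b), the noise at $t$ does not gain power either. The useful power at $t$ is multiplied by $\kappa$. ∎

*Chain networks:* All our upper bounds use one pattern. For $1\le b\le q$, *block* $b$ consists of the layers from $l_b=(b-1)(k+1)+1$ to $m_b=b(k+1)$. Given a vector $f$, a matrix $F$, a number $G>0$ and *selectors* $w_1,\dots,w_q\in\{0,1\}^n$, set

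$$H_0=f,\qquad H_{l_b}=F,\qquad H_l=G\cdot\mathrm{Id}\ \ (l_b<l<m_b),\qquad H_{m_b}=fw_b^T\ \ (b<q).$$

One node of layer $m_q+1$ receives $Gw_q^Tx_{m_q}$. If that node is not $t$, it is joined to $t$ by a path whose gains equal $G$. There are no other links.

The selectors will be independent and random. At step $l_b$ a scheme has seen only the matrices up to $H_{m_b-1}$. So, once its coins are fixed, **its lists up to step $l_b$ depend only on $w_1,\dots,w_{b-1}$.**

Suppose that each selector is a unit vector, $w_b=e_{J_b}$. Block $b$ is then fed by a single signal $u_b$ of power at most $1$. Let $\lambda_b$ be the SNR at relay $J_b$ of layer $l_b+1$, with $u_b$ regarded as the useful signal. The sequence $u_1,y_{l_1+1,J_1},u_2,y_{l_2+1,J_2},\dots,y_t$ is a Markov chain, so

$$\rho_t\le\lambda_1\lambda_2\cdots\lambda_q.\tag{3}$$

## III. Bounded Received Power: The Best Guarantee of a Greedy Scheme

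A greedy scheme has to fix the vector $a_m$ of a layer $m$ without knowing the linear functional $g_m$ that the rest of the network will apply to it. The following lemma prepares for all functionals at once. It is the Kiefer–Wolfowitz theorem [10], applied to tensor powers as in [11]. Put $D_d=\binom{n+d-1}{d}$, so that $D_1=n$.

**Lemma 2.** *Let $Y\subset\mathbb R^n$ be compact and nonempty, and let $d\ge1$. There is a distribution $\mu$ on at most $D_d^2$ points of $Y$ such that*

$$(g^Ta)^{2d}\le D_d\,\mathbb E_{a'\sim\mu}(g^Ta')^{2d}\qquad\text{for all }a\in Y,\ g\in\mathbb R^n.$$

*Proof.* The tensors $\phi=a^{\otimes d}$, $a\in Y$, span a space $U$ of dimension $D\le D_d$. We may assume $D\ge1$. In the convex hull of the operators $\phi\phi^T$ on $U$, choose $M$ with the largest determinant. This determinant is positive. By Carathéodory's theorem, $M=\mathbb E_\mu\phi\phi^T$ for some $\mu$ supported on at most $D(D+1)/2+1\le D_d^2$ points.

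The derivative of $\ln\det((1-\tau)M+\tau\phi\phi^T)$ at $\tau=0$ is $\phi^TM^{-1}\phi-D$, and it cannot be positive. Hence $\langle\psi,\phi\rangle^2\le D\,\psi^TM\psi$ for all $\psi\in U$, by Cauchy–Schwarz. Take $\psi$ to be the projection of $g^{\otimes d}$ onto $U$. ∎

---

**Algorithm 1**

1. Start with the empty prefix.
2. For $b=1,\dots,q$, at step $l_b$:
   - Form all feasible extensions of the current list through layer $m_b$. Let $Y$ be the set of their vectors $a_{m_b}$.
   - Take $\mu$ from Lemma 2, and fix one extension for each point of its support.
   - *Random version* ($d=1$): keep one of these extensions, drawn from $\mu$.
   - *List version* (any $d$): keep all of them.
3. If layers remain after $m_q$, complete the prefixes optimally.

---

The set $Y$ depends only on $H_0,\dots,H_{m_b-1}$, which are known at step $l_b$. At step $m_q+1$ the whole network is known, since $m_q+k\ge L$. So the algorithm has look-ahead $k$, although it fixes $k+1$ layers at a time.

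**Proposition 1.** *On $\mathcal C_\Gamma$, the random version has $\mathbb E\,\mathrm{SNR}_t\ge(n(1+\Gamma))^{-q}\,\mathrm{SNR}_{opt}$. The list version has $\mathrm{SNR}_t\ge(D_d^{1/d}(1+\Gamma))^{-q}\,\mathrm{SNR}_{opt}$.*

*Proof.* Call the largest $\mathrm{SNR}_t$ over all feasible completions of the members of a list its *value*. The initial value is $\mathrm{SNR}_{opt}$, and the algorithm attains the value that remains after block $q$.

Consider a block that ends at layer $m$. Let $V>0$ be the value before this block, attained by $\beta$. Then $a_m\in Y$. We claim that every feasible prefix $\beta'$ of length $m$ has a feasible completion with

$$\mathrm{SNR}_t'\ge\frac{V}{1+\Gamma}\cdot\frac{(g_m^Ta_m')^2}{(g_m^Ta_m)^2}.\tag{4}$$

If $m=L$, this holds because the noise power at $t$ always lies in $[1,1+\Gamma]$.

If $m<L$, put $\beta'_{m+1}=\beta_{m+1}/\sqrt{1+\Gamma}$ and copy the later layers from $\beta$. The diagonal entries of $Q'_m$ are at most $1$, so $\operatorname{tr}(H_mQ_m'H_m^T)\le\Gamma$. Therefore

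$$N'_{m+1}\preceq Q'_{m+1}=\frac{B_{m+1}(H_mQ'_mH_m^T+\mathrm{Id})B_{m+1}}{1+\Gamma}\preceq B_{m+1}^2\preceq N_{m+1}\preceq Q_{m+1}.$$

Also $g_{m+1}^Ta'_{m+1}=g_m^Ta'_m/\sqrt{1+\Gamma}$. Lemma 1, applied at layer $m+1$, gives (4).

By Lemma 2, the last ratio in (4) has mean at least $1/n$ under $\mu$ when $d=1$. For any $d$, it is at least $D_d^{-1/d}$ at some point of the support. Applying this to the $q$ blocks in turn proves both statements. ∎

We next show that a loss in every block is unavoidable. A *Hadamard matrix* is an $n\times n$ matrix $W$ with entries $\pm1$ and $W^TW=n\,\mathrm{Id}$. One exists whenever $n$ is a power of two. Put $\Lambda=\ln(eK)$.

**Proposition 2.** *Let $\Gamma>0$.*

*(a) If a Hadamard matrix of order $n$ exists, then $\alpha_k(\mathcal C_\Gamma)\le n^{-q}$.*

*(b) If $n$ is a power of two and $\Lambda\le n$, then $\alpha_{k,K}(\mathcal C_\Gamma)\le(9\sqrt{\Lambda/n})^{q}$.*

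*Proof.* Take the chain network with $f=\epsilon\mathbf 1$, $F=\epsilon W$ and $G=\epsilon$. It lies in $\mathcal C_\Gamma$ when $n^3\epsilon^2\le\Gamma$. Define

$$Z_b(\chi)=\sum_jw_{b,j}\,|(W\chi)_j|.$$

The gain from $x_s$ to $y_t$ is the product of $\epsilon^{L+1}$, the scaling factors on the final path, and one term for each block, namely

$$\sum_jw_{b,j}(W\beta_{l_b})_j\prod_{l_b<l\le m_b}\beta_{l,j}.$$

Feasible factors lie in $[-1,1]$, so

$$\mathrm{SNR}_t\le\epsilon^{2L+2}\prod_bZ_b(\beta_{l_b})^2.\tag{5}$$

In the other direction, let $c=(1+n^2\epsilon^2)^{-1/2}$. A feasible layer produces received power at most $c^{-2}$ at each node of the next layer. Hence every vector with entries $\pm c$ is feasible. Choosing the signs in layer $l_b+1$ to align the terms of block $b$ gives

$$\mathrm{SNR}_{opt}\ge(c\epsilon)^{2L+2}\prod_b\ \max_{\chi\in\{\pm1\}^n}Z_b(\chi)^2.\tag{6}$$

We will choose the selectors so that two bounds hold. First, $\max_\chi Z_b(\chi)^2\ge Z^*$ for every selector. Second, for any $K$ fixed vectors in $[-1,1]^n$, the expected maximum of $Z_b^2$ over these vectors is at most $\bar Z$.

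These two bounds imply the guarantee is at most $(\bar Z/Z^*)^q$. To see this, fix the coins, and let $\Pi_b$ be the maximum of $\prod_{b'\le b}Z_{b'}(\beta_{l_{b'}})^2$ over the list at step $l_b$, with $\Pi_0=1$. Each member of this list extends a member of every earlier list. So $\Pi_b$ is at most $\Pi_{b-1}$ times the maximum of $Z_b^2$ over the list. The list and $\Pi_{b-1}$ depend only on $w_1,\dots,w_{b-1}$, and therefore $\mathbb E\Pi_q\le\bar Z^q$. By (5) and (6), the average of $I/I_{ANC}$ over the selectors is at most

$$\frac{\epsilon^{2L+2}\bar Z^q}{\ln\big(1+(c\epsilon)^{2L+2}(Z^*)^q\big)},$$

which tends to $(\bar Z/Z^*)^q$ as $\epsilon\to0$. The same bound holds after averaging over the coins, so it holds for some choice of selectors.

(a) Let $w_b=e_J$ with $J$ uniform. Row $J$ of $W$ gives $Z_b=n$, so we may take $Z^*=n^2$. For fixed $\chi\in[-1,1]^n$ we have $\mathbb EZ_b^2=\|W\chi\|^2/n\le n$, so we may take $\bar Z=n$.

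(b) Let $r$ be the power of two in $(\sqrt{n\Lambda}/2,\sqrt{n\Lambda}\,]$. Split the indices into $r$ equal groups. Let $w_b$ be the indicator of a set $S$ that contains one uniform index from each group, chosen independently.

For any signs $\xi_j$, $j\in S$,

$$\max_\chi Z_b(\chi)\ge\max_\chi\sum_{j\in S}\xi_j(W\chi)_j=\sum_i\Big|\sum_{j\in S}\xi_jW_{ji}\Big|.$$

A sum of $r$ independent uniform signs has second moment $r$ and fourth moment at most $3r^2$. By Hölder's inequality its mean absolute value is at least $\sqrt{r/3}$. Averaging over $\xi$, we may take $Z^*=n^2r/3$.

Now fix $\chi\in[-1,1]^n$ and put $v_j=|(W\chi)_j|/n$, so that $\|v\|_2\le1$. The variable $X=Z_b(\chi)/n$ has mean $(r/n)\|v\|_1\le r/\sqrt n$. It is a sum of $r$ independent terms, one per group, whose ranges have squared lengths that sum to at most $1$. Hoeffding's inequality [16] gives

$$\Pr\{X-\mathbb EX>\sqrt\tau\}\le e^{-2\tau}.$$

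For $K$ such variables, a union bound gives

$$\mathbb E\max X^2\le\frac{2r^2}{n}+2\int_0^\infty\min(1,Ke^{-2\tau})\,d\tau=\frac{2r^2}n+\Lambda.$$

Hence $\bar Z/Z^*\le3(2r/n+\Lambda/r)\le9\sqrt{\Lambda/n}$. ∎

For a general width, we use only $n'$ relays per layer, where $n'>n/2$ is the largest power of two not exceeding $n$. Propositions 1 and 2 and inequality (1) then give the two results of this section.

**Theorem 1.** *For every $\Gamma>0$,*

$$(n(1+\Gamma))^{-q}\le\alpha_k(\mathcal C_\Gamma)\le(n/2)^{-q}.$$

*If a Hadamard matrix of order $n$ exists, the upper bound improves to $n^{-q}$, and therefore*

$$\lim_{\Gamma\to0}\alpha_k(\mathcal C_\Gamma)=n^{-\lfloor L/(k+1)\rfloor}.$$

**Theorem 2.** *For every $\Gamma>0$ and $K\ge1$, we have $\alpha_{k,K}(\mathcal C_\Gamma)\le(13\sqrt{\Lambda/n})^q$. If $1\le d\le n$ and $K\ge D_d^2$, a deterministic scheme guarantees $\big(d/(2en(1+\Gamma))\big)^q$. Consequently, for $\Lambda\le n/200$,*

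$$\ln\frac1{\alpha_{k,K}(\mathcal C_\Gamma)}=\Theta\Big(\Big\lfloor\frac L{k+1}\Big\rfloor\ln\frac n{\ln(eK)}\Big),$$

*with constants that depend only on $\Gamma$.*

*Proof.* The upper bound follows from $9\sqrt2<13$ when $\Lambda\le n'$, and it is trivial otherwise. The guarantee follows from $D_d\le(2en/d)^d$.

For the last statement, the upper bound gives the $\Omega$ part, because $200>13^2$. For the $O$ part, take $d=\lfloor(\ln K)^2/(25n)\rfloor$. If $d\ge1$, then $\ln x\le\sqrt x$ gives $2\ln D_d\le2\sqrt{2end}\le\ln K$, and $n/d=O((n/\Lambda)^2)$. If $d=0$, then $\Lambda\le6\sqrt n$, so $n\le36(n/\Lambda)^2$ and Theorem 1 applies. ∎

## IV. General Layered Networks: Bounds That Do Not Depend on the Gains

The networks of Section III hide the correct signs from the scheme. Strong links create a second obstacle, which needs no negative gains: a noisy relay that one node depends on can drown out the cleaner relay that another node depends on.

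**Proposition 3.** *For every $n\ge2$, both $\alpha_k(\mathcal C_+)$ and $\alpha_k(\mathcal C_{all})$ are at most $n^{-q}$. In both classes, every deterministic $(k,1)$-scheme has guarantee $0$.*

*Proof.* Let $0<\delta\le1/2$. Take the chain network with $f_i=\delta^i$, $G=1/\delta$, uniform unit selectors, and

$$F_{jj}=1,\qquad F_{ji}=\delta^{-2}\ \ (i>j),\qquad F_{ji}=0\ \ (i<j).$$

Consider the path that uses relay $J_b$ throughout block $b$. By (2), as $\delta\to0$ and uniformly in the selectors,

$$\rho_{opt}\ge(1-o(1))\prod_b\frac{\delta^{2J_b}}2.\tag{7}$$

Let $\chi=\beta_{l_b}$ be the scheme's choice. Write $J=J_b$ and $\nu_J=\delta^{-4}\sum_{i>J}\chi_i^2$. At relay $J$ of layer $l_b+1$, the noise introduced within the block has power $1+\chi_J^2+\nu_J$. By Cauchy–Schwarz, the coefficient of $u_b$ there has absolute value at most

$$\delta^J|\chi_J|+\sqrt{\nu_J}\,\Big(\sum_{i>J}\delta^{2i}\Big)^{1/2}\le\delta^J\big(|\chi_J|+2\delta\sqrt{\nu_J}\big).$$

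Therefore

$$\delta^{-J}\sqrt{\lambda_b}\le\frac{|\chi_J|}{\sqrt{1+\chi_J^2+\nu_J}}+2\delta.$$

The fraction never exceeds $1/\sqrt2$. It is at most $\delta$ if $|\chi_J|\le\delta$. It is also at most $\delta$ if $|\chi_i|>\delta$ for some $i>J$, since then $\nu_J>\delta^{-2}$. So it exceeds $\delta$ for at most one value of $J$. Given the coins and the earlier selectors,

$$\mathbb E\big[2\delta^{-2J}\lambda_b\big]\le\frac{(1+3\delta)^2}n+18\delta^2.$$

Combining this with (1), (3) and (7) gives $\mathbb E[I/I_{ANC}]\le\mathbb E[\rho_t/\rho_{opt}]\le n^{-q}+o(1)$.

Against a deterministic scheme, choose $J_1,J_2,\dots$ in turn to avoid the exceptional value. Then $I/I_{ANC}\le(1+o(1))(18\delta^2)^q$, which tends to $0$. ∎

We now give a scheme for $\mathcal C_+$ that works at every SNR. Its main rule keeps the product objective of [5], but applies it to the expected values of the $\rho_i$ under a lottery. Put $p=\lceil L/k\rceil-1$.

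---

**Algorithm 2**

1. Choose rule B with probability $1/(1+2p\ln n)$, and rule A otherwise. Use the chosen rule throughout.
2. For $j=1,\dots,p$, fix the layers $(j-1)k+1,\dots,jk$ as follows. Let $Y$ be the set of vectors $(\rho_1,\dots,\rho_n)$ that the feasible nonnegative extensions produce at layer $jk+1$.
   - *Rule A:* draw an extension from a finitely supported lottery that maximizes $\prod_i\mathbb E\rho_i$. Coordinates that vanish on all of $Y$ are left out.
   - *Rule B:* draw $i$ uniformly and take an extension that maximizes $\rho_i$.
3. Complete the remaining layers optimally.

---

The algorithm has look-ahead $k$. Indeed, $Y$ depends only on $H_0,\dots,H_{jk}$, and the whole network is known at step $pk+1$. The lottery in rule A exists because the convex hull of $Y$ is compact.

**Lemma 3.** *On $\mathcal C_+$, rule A gives $\mathbb E\rho_t\ge n^{-p}\rho_{opt}$. Rule B gives $\mathrm{SNR}_t\ge n^{-2p}\,\mathrm{SNR}_{opt}$ with probability at least $n^{-p}$.*

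*Proof.* Consider round $j$ and put $m=jk+1$. Let $\beta$ be a best completion of the prefix held before this round; we may assume that its rate is positive. Let $\rho_i$ and $P_i$ be the squared correlation and the transmit power of relay $i$ of layer $m$ under $\beta$. Dropping the index $m$, we have $a_i=\sqrt{P_i\rho_i}$. All entries of $g$, $N$ and $Q$ are nonnegative.

*Rule A.* Let $\rho'$ be the vector drawn, and let $\bar\rho=\mathbb E\rho'$. Moving $\bar\rho$ toward $\rho\in Y$ cannot increase $\sum_i\ln\bar\rho_i$. Hence, summing over the retained coordinates,

$$\sum_i\rho_i/\bar\rho_i\le n.\tag{8}$$

We exhibit a good completion of the new prefix. For a unit vector $\theta\ge0$, let relay $i$ of layer $m$ transmit with power $\theta_i^2P_i$, and copy the later layers from $\beta$. For $u\ge0$,

$$u^TQ'u\le\Big(\sum_iu_i\theta_i\sqrt{P_i}\Big)^2\le\sum_iu_i^2P_i\le u^TQu.$$

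So Lemma 1(a) applies. Since $a_i'=\theta_i\sqrt{P_i\rho_i'}$, the best $\theta$ gives $(g^Ta')^2=\sum_ig_i^2P_i\rho_i'$. By Cauchy–Schwarz and (8),

$$(g^Ta)^2\le\Big(\sum_ig_i^2P_i\bar\rho_i\Big)\Big(\sum_i\rho_i/\bar\rho_i\Big)\le n\,\mathbb E(g^Ta')^2.$$

Thus each round retains, in expectation, at least $1/n$ of the best attainable $\rho_t$. The vector $\theta$ is used only in this analysis, so the scheme does not need to know it.

*Rule B.* With probability at least $1/n$, the index drawn satisfies $g_ia_i\ge g^Ta/n$. This relay now has at least the SNR that it had under $\beta$. Scale it so that $a_i'=a_i$, silence the rest of layer $m$, and copy the later layers. Then $N'_{ii}\le N_{ii}$ and $Q'_{ii}\le Q_{ii}$, and all other entries of $N'$ and $Q'$ vanish. By Lemma 1(b), the round retains at least $1/n^2$ of the best attainable SNR.

Iterating over the $p$ rounds proves both claims. ∎

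**Proposition 4.** *Algorithm 2 guarantees the fraction $n^{-p}/(1+2p\ln n)$ on $\mathcal C_+$.*

*Proof.* Put $R=n^{2p}$, and let $I_A$ and $I_B$ be the expected rates under the two rules. Lemma 3 and the bound $I\ge\rho_t/2$ give

$$I_A\ge\tfrac12n^{-p}\rho_{opt},\qquad I_B\ge\tfrac12n^{-p}\ln(1+\mathrm{SNR}_{opt}/R).$$

By convexity of $-\ln$,

$$\ln\frac{1+\mathrm{SNR}_{opt}}{1+\mathrm{SNR}_{opt}/R}=-\ln\Big(1-\rho_{opt}+\frac{\rho_{opt}}R\Big)\le\rho_{opt}\ln R.$$

Hence $I_{ANC}\le n^p(I_B+I_A\ln R)=n^p(1+\ln R)\,\mathbb EI$. ∎

With gains of both signs, silencing a relay can destroy a cancellation and overload a later relay, so the proof of Lemma 3 does not apply. We obtain a weaker guarantee by comparing with single paths.

**Lemma 4.** *In every network, $\rho_{opt}\le n^{L+1}\sum_\pi\rho_\pi$, where the sum is over all $n^L$ paths from $s$ to $t$.*

*Proof.* Fix a feasible $\beta$. For a family $O$ of variables that are jointly Gaussian with $x_s$, let $\Phi(O)=\operatorname{Var}\mathbb E[x_s\mid O]$. Writing $h_{ij}$ for the gain from node $i$ to node $j$, define

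$$\omega_s=1,\qquad\omega_j=n\sum_i\omega_i\frac{h_{ij}^2}{1+h_{ij}^2}.$$

We show by induction on the layer that $\Phi(y_S)\le\sum_{j\in S}\omega_j$ for every subset $S$ of a layer. This holds for layer $0$, with $y_s=x_s$. The case $S=\{t\}$ is the lemma.

Split each noise $z_j$, $j\in S$, into $n$ independent parts $z_{ij}$ of variance $1/n$, padding layer $0$ with silent nodes if necessary. Then $y_S$ is a function of the variables $h_{ij}x_i+z_{ij}$. For fixed $i$, these are equivalent to a single observation $o_i=\sqrt{\gamma_i}\,x_i+(\text{unit noise})$, where $\gamma_i=n\sum_{j\in S}h_{ij}^2$. Put $\eta_i=\gamma_i/(1+\gamma_i)$.

Let $O$ consist of some of the other observations and some of the transmitted signals $x_{i'}$. Put $v=\operatorname{Var}(x_i\mid O)\le1$. Gaussian conditioning gives

$$\Phi(O,o_i)-\Phi(O)=\frac{\gamma_iv}{1+\gamma_iv}\big(\Phi(O,x_i)-\Phi(O)\big).$$

Therefore $\Phi(O,o_i)\le(1-\eta_i)\Phi(O)+\eta_i\Phi(O,x_i)$.

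Apply this inequality to each $i$ in turn. If $T$ is a random set that contains each $i$ independently with probability $\eta_i$, we obtain

$$\Phi(y_S)\le\mathbb E\,\Phi(x_T)\le\mathbb E\,\Phi(y_T)\le\sum_i\eta_i\omega_i.$$

The function $\gamma/(1+\gamma)$ is subadditive, so $\eta_i\le n\sum_{j\in S}h_{ij}^2/(1+h_{ij}^2)$. This completes the induction. ∎

**Proposition 5.** *Activating one uniformly random relay per layer, at full power, guarantees the fraction $n^{-2L-3}/(nL+1)$ on $\mathcal C_{all}$.*

*Proof.* Let $\gamma=\max_\pi\min_{e\in\pi}h_e^2$. Let $\Omega$ be the set of nodes that can be reached from $s$ through links with $h_e^2>\gamma$. Then $t\notin\Omega$, and each node outside $\Omega$ receives power at most $n^2\gamma$ from $\Omega$. By the cut-set bound [17], an achievable rate is at most the largest value of $I(x_\Omega;y_{\Omega^c}\mid x_{\Omega^c})$ over inputs that satisfy the power limits. Hence

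$$I_{ANC}\le\tfrac12(nL+1)\ln(1+n^2\gamma).\tag{9}$$

Suppose that $\gamma\ge1$. By (2), a path attaining $\gamma$ has SNR at least $((1+1/\gamma)^{L+1}-1)^{-1}\ge\gamma/2^{L+1}$. By concavity and (9), its rate is at least $I_{ANC}/(2^{L+1}n^2(nL+1))$. It is chosen with probability $n^{-L}$, and $2\le n$, so the claim follows.

Suppose that $\gamma<1$. The inequality $-(1-\rho)\ln(1-\rho)\le\rho$ and (9) give

$$I_{ANC}\le\rho_{opt}\big(\tfrac12+I_{ANC}\big)\le\tfrac12\rho_{opt}\,n^2(nL+1).$$

By Lemma 4, $\mathbb EI\ge\tfrac12n^{-L}\sum_\pi\rho_\pi\ge\tfrac12n^{-2L-1}\rho_{opt}$. The claim follows again. ∎

Propositions 3, 4 and 5 together give the result of this section.

**Theorem 3.** *Let $n\ge2$ and $1\le k<L$, and put $q=\lfloor L/(k+1)\rfloor$ and $p=\lceil L/k\rceil-1$. Then*

$$\frac{n^{-p}}{1+2p\ln n}\le\alpha_k(\mathcal C_+)\le n^{-q},\qquad\frac{n^{-2L-3}}{nL+1}\le\alpha_k(\mathcal C_{all})\le n^{-q}.$$

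*In both classes, every deterministic $(k,1)$-scheme has guarantee $0$.*

The exponents $p$ and $q$ agree whenever $j(k+1)\le L\le(j+1)k$ for some integer $j$, for instance when $k<L\le2k$. In these cases Lemma 3 and the proof of Proposition 3 show that the best guaranteed fraction of $\rho_{opt}$ on $\mathcal C_+$ is exactly $n^{-q}$.

## V. Illustration

The optimal rates in Propositions 2 and 3 are small. We now show that greedy schemes also fail at high rates, first on the four-relay topology used for illustration in [6], and then at arbitrarily large source power.

***Example 1*** *(Two layers of two relays):* Let $A\ge1$ and $J\in\{3,4\}$, and let

$$y_1=A^2x_s+z_1,\qquad y_2=Ax_s+z_2,$$

$$y_3=A^2x_1+A^3x_2+z_3,\qquad y_4=Ax_2+z_4,\qquad y_t=A^2x_J+z_t.$$

By (2), the path $s,1,3,t$ gives $\mathrm{SNR}_{opt}\ge A^4/7$ when $J=3$. The path $s,2,4,t$ gives $\mathrm{SNR}_{opt}\ge A^2/7$ when $J=4$.

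A deterministic $(1,1)$-scheme fixes the power $P$ of relay 2 without knowing $J$.

- If $P\le A^{-2}$, then $\mathrm{SNR}_4\le1$, and we take $J=4$.
- If $P>A^{-2}$, the useful amplitude at relay 3 is at most $A^2+A^3\sqrt P\le2A^3\sqrt P$. The noise power there is at least $A^6P/(1+A^2)$. So $\mathrm{SNR}_3\le8A^2$, and we take $J=3$.

Since $\mathrm{SNR}_t\le\mathrm{SNR}_J$, in both cases $I_{ANC}-I\ge\ln(A/8)$, which is unbounded in $A$. This applies to the scheme of [6]. It also applies to the rule of [5, Lemma 2], provided ties are broken without reference to later hops. That rule is therefore not optimal in general. ∎

***Example 2*** *(Large source power):* Let $n$ be a power of two and let $L=q(k+1)$. Take the chain network with $f=G\mathbf 1$, $F=n^{-3/4}W$ and uniform unit selectors. Change the first hop to $\sqrt{P_s}\,\mathbf 1$ and the gain of the last link to $h$. The cut around $t$ bounds the capacity by $C=\frac12\ln(1+h^2)$.

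If the selectors are known, use full power and take the signs in layer $l_b$ from row $J_b$ of $W$. As $P_s,G\to\infty$, the squared correlation across each block tends to $(1+n^{-1/2})^{-1}$. The product of these $q$ limits is at least $1-q/\sqrt n$, so

$$I_{ANC}\ge C-\tfrac12\ln\big(1+qh^2/\sqrt n\big)-o(1).$$

Now consider any $(k,1)$-scheme. Let $a\in[-1,1]^n$ be the vector of amplitudes with which layer $l_b$ forwards $u_b$, where $u_b$ is normalized to unit power. This vector does not depend on $J_b$. Hence, given the coins and the earlier selectors,

$$\mathbb E\lambda_b\le n^{-3/2}\,\|Wa\|^2/n\le n^{-1/2}.$$

The last link contributes a further factor of at most $h^2/(1+h^2)$ to (3). By convexity of the rate in $\rho_t$, the rate averaged over the selectors satisfies

$$\mathbb EI\le Cn^{-q/2}\qquad\text{for every }P_s.$$

Fix any $C>0$ and $\varepsilon>0$, and take $n$ and $G$ large. For all large $P_s$, optimal ANC is then within $\varepsilon$ of the cut-set bound on every network of the family. Yet every $(k,1)$-scheme has expected rate below $\varepsilon$ on one of them. For $k=1$, two relay layers suffice. So the asymptotic gap reported in [6] is not bounded by a universal constant, even on networks where ANC itself nearly achieves capacity. ∎

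## VI. Conclusion and Future Work

We have bounded how far layer-by-layer selection of ANC scaling factors can be improved. A scheme that looks $k$ hops ahead and keeps one candidate loses, in the worst case, a factor of $n$ for every $k+1$ layers. At low SNR and Hadamard widths this loss is exact, and it is attained by a lottery that maximizes a determinant. With bounded received power, only lists of size exponential in $n$ reduce the loss per block to a constant.

Two gaps remain when the received power is unbounded. For nonnegative gains, the exponent of $n$ lies between $\lfloor L/(k+1)\rfloor$ and $\lceil L/k\rceil-1$, and we have not determined it when these differ. For arbitrary real gains, our guarantee does not improve with $k$. We leave open whether a fraction $(nk)^{-O(L/k)}$ can be guaranteed there.
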